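# Representation of Sparse Legendre Expansions by Derivative Values at an Interior Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many values $f(\xi), f'(\xi), f''(\xi),\ldots$ at one point determine a Legendre expansion $f$ with at most $M$ terms and of arbitrary degree. It is known that $2M$ values suffice at $\xi=\pm1$, whereas the generalized Prony method uses about $4M$ values elsewhere. We show that the origin is the only rational point where this doubling is necessary for large $M$. Let $\xi=a/b\neq0$ be in lowest terms. If $ab$ is even, exactly $2M$ values are needed. If $ab$ is odd, $2M+\mathcal O(\log M)$ values suffice, with an absolute constant, and for $|\xi|<1/\sqrt2$ the error term cannot be omitted. Both upper bounds extend to explicit classes of algebraic points. They lead to a deterministic algorithm that recovers $f$, for known $M$, from $3M$ or $3M+\mathcal O(\log M)$ exact values, respectively.

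*Key words:* Legendre polynomials, sparse polynomial expansions, annihilating filters, Wronskians, $p$-adic interpolation.

## 1. Introduction

A polynomial with few active terms in a known basis can be recovered from far fewer data than its degree suggests. For $M$ monomials, the method of (Ben-Or & Tiwari, 1988) uses $2M$ function values. For a Legendre expansion

$$f(t)=\sum_{j=1}^M c_jP_{e_j}(t),\qquad c_j\in\mathbb C,\quad 0\le e_1<\ldots<e_M, \tag{1.1}$$

recovery from random samples was studied in (Rauhut & Ward, 2012), where the number of samples depends on the degree. In (Peter et al., 2013) it was shown that the $2M$ values $f^{(k)}(1)$, $k=0,\ldots,2M-1$, determine (1.1), whatever the degree may be.

The endpoint is special because the Legendre differential operator has only first order there. At any other point, each application of this operator costs two derivatives. Accordingly, the generalized Prony method of (Peter & Plonka, 2013) uses $4M-1$ derivative values at a point $\xi\ne\pm1$, under the assumption $P_{e_j}(\xi)\neq0$. Algorithms with $\mathcal O(M)$ derivative values for Sturm–Liouville bases go back to (Werther, 1993).

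In this paper we ask whether the factor two belongs to the problem or only to the method. Let $S_M(\xi)$ be the smallest $S$ such that any two different Legendre expansions with at most $M$ terms are distinguished by the values $f^{(k)}(\xi)$, $k=0,\ldots,S-1$. One always has $2M\le S_M(\xi)\le4M$.

The lower bound is attained at transcendental points, since the relevant determinants are nonzero polynomials in $\xi$ with rational coefficients. It is also attained for real $|\xi|>1$ by total positivity, see (Karlin, 1968). At the algebraic points of $(-1,1)$ the question is an arithmetic one. Already the inequality $S_1(\xi)\le3$ for all $\xi\neq0$ is equivalent to Stieltjes' conjecture that two different Legendre polynomials have no common nonzero root.

In (Kadets & Mangoubi, 2026) it is shown by $2$-adic interpolation that a nonzero root is shared by only finitely many Legendre polynomials. The conjecture itself is proved in (Deng, 2026) and extended to first derivatives in (Nguyen-Dang, 2026). Deng's theorem yields $S_M(\xi)\le4M-1$ for $\xi\ne0$. We know of no earlier bound $cM$ with $c<4$ at any rational point of $(-1,1)$.

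We determine $S_M(\xi)$ at all rational points, up to a logarithmic term. For $\xi=a/b$ in lowest terms, we show that

$$
\begin{aligned}
S_M(\xi)&=4M &&\text{if } \xi=0,\\
S_M(\xi)&=2M &&\text{if } \xi\ne0 \text{ and } ab \text{ is even},\\
S_M(\xi)&\le 2M+C\log(2M+2) &&\text{if } ab \text{ is odd},
\end{aligned}
$$

where $C$ is an absolute constant. The distinction by parity is necessary: if $ab$ is odd and $|\xi|<1/\sqrt2$, then $S_M(\xi)>2M$ for infinitely many $M$. For fixed $M$, however, only finitely many rational points need more than $2M$ values.

More generally, we obtain $S_M(\xi)=2M$ whenever $\xi\neq0$ and no odd multiple of $(1-\xi^2)/2$ is an algebraic integer. This covers all nonzero Chebyshev nodes. The logarithmic bound holds, with a constant depending on $\xi$, at every algebraic $\xi\neq\pm1$ for which $4/(1-\xi^2)$ is not an algebraic integer.

The exact result rests on a $2$-adic property of all Wronskians of Legendre polynomials. The logarithmic bound rests on an asymptotically sharp count of the zeros of the sequences $A(n)P_n(\xi)+B(n)P_{n-1}(\xi)$ with polynomials $A$ and $B$. For both classes of points we also obtain an annihilating filter method, which needs $3M$ and $3M+\mathcal O(\log M)$ values, respectively. All data are assumed to be exact.

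## 2. Properties of Legendre polynomials

We first fix the notation and express the problem as a rank condition. Put $\lambda_n:=n(n+1)$ and $Lf:=((t^2-1)f')'$. We use the symmetry $P_n(-t)=(-1)^nP_n(t)$ and the identities

$$(n+1)P_{n+1}(t)=(2n+1)tP_n(t)-nP_{n-1}(t), \tag{2.1}$$

$$(t^2-1)P_n'(t)=n\big(tP_n(t)-P_{n-1}(t)\big),\qquad LP_n=\lambda_nP_n, \tag{2.2}$$

$$P_n(1+2y)=\sum_{k\ge0}\binom nk\binom{n+k}ky^k=\sum_{k\ge0}\frac{y^k}{k!^2}\prod_{i=0}^{k-1}(\lambda_n-\lambda_i), \tag{2.3}$$

see (Szegő, 1975), Chapter IV. Formula (2.3) is equivalent to Theorem 2 in (Peter et al., 2013).

For a set $E\subset\mathbb N_0$ with $d\geq1$ elements, let $K(E,\xi)$ be the smallest $K$ such that the matrix $(P_e^{(k)}(\xi))_{0\le k<K,\,e\in E}$ has rank $d$. Then $K(E,\xi)\ge d$, with equality if and only if the Wronskian

$$W_E(t):=\det\big(P_e^{(k)}(t)\big)_{0\le k<d,\ e\in E}$$

does not vanish at $\xi$.

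Let $K_d(\xi):=\sup_{|E|=d}K(E,\xi)$. Thus $K_d(\xi)-1$ is the largest multiplicity of $\xi$ as a zero of a nontrivial Legendre expansion with at most $d$ terms. The expansions with at most $2M$ terms are exactly the differences of two expansions with at most $M$ terms, so that

$$S_M(\xi)=K_{2M}(\xi). \tag{2.4}$$

By symmetry, $K_d(-\xi)=K_d(\xi)$. By (2.3), $W_E(1)$ is a nonzero multiple of the Vandermonde determinant of the $\lambda_e$, and hence $K_d(\pm1)=d$.

Now let $\xi\ne\pm1$. For a polynomial $f$, define

$$\mu_{2i}(f):=(L^if)(\xi),\qquad\mu_{2i+1}(f):=(L^if)'(\xi),\qquad i\ge0. \tag{2.5}$$

Then $\mu_k(f)$ equals $(\xi^2-1)^{\lfloor k/2\rfloor}f^{(k)}(\xi)$ plus a combination of lower derivatives. In the definition of $K(E,\xi)$ we may therefore use the rows $\mathbf w_k:=(\mu_k(P_e))_{e\in E}$, that is,

$$\mathbf w_{2i}=\big(\lambda_e^iP_e(\xi)\big)_{e\in E},\qquad \mathbf w_{2i+1}=\big(\lambda_e^iP_e'(\xi)\big)_{e\in E}.$$

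The following count is familiar from the Kronecker indices of linear systems theory.

**Lemma 1.** *Let $\xi\ne\pm1$ and $|E|=d$. Let $r\ge0$ be the smallest index such that $\mathbf w_0,\ldots,\mathbf w_r$ are linearly dependent. Then $r\le d$ and $K(E,\xi)=2d-r$.*

**Proof.** Call an index $k$ redundant if $\mathbf w_k$ lies in the span of the preceding rows. Exactly $d$ indices are not redundant. Since $\mathbf w_{k+2}=\mathbf w_k\operatorname{diag}(\lambda_e)$, the index $k+2$ is redundant whenever $k$ is. Hence the indices that are not redundant are $0,\ldots,r-1$, together with the first $d-r$ members of the sequence $r+1,r+3,\ldots$. The largest of them is $2d-r-1$. $\square$

In particular, $S_M(\xi)\le4M$ for every $\xi$. If $\xi=0$ and $E$ consists of odd numbers, then $r=0$. Therefore $S_M(0)=4M$.

## 3. Representation by $2M$ values

We show that the nonzero roots of all Wronskians $W_E$ are subject to one common restriction at the prime $2$. For a single Legendre polynomial, more precise information is given in (Wahab, 1952). The variable $u$ below is a variant of a substitution due to Holt, see (Kadets & Mangoubi, 2026), Section 2.

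**Theorem 2.** *Let $E\subset\mathbb N_0$ be finite and nonempty. If $\xi\neq0$ and $W_E(\xi)=0$, then some odd multiple of $(1-\xi^2)/2$ is an algebraic integer.*

**Proof.** We put

$$s:=t^2-1,\qquad u:=\frac2s,\qquad\theta:=\frac{s}{2t}\frac{d}{dt}=s\frac d{ds}=-u\frac d{du}.$$

Then $L=(4+2u)\theta^2+2\theta$ and $\theta t=t/(u+2)$. For $n=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$, write $P_n(t)=\gamma_nt^\varepsilon G_n(s)$, where $G_n$ is monic of degree $m$. The equation $LP_n=\lambda_nP_n$ becomes

$$(2+u)\,\theta^2G_n+(1+2\varepsilon)\,\theta G_n=m(2m+1+2\varepsilon)\,G_n. \tag{3.1}$$

The coefficients of $\tilde G_n(u):=s^{-m}G_n(s)=\sum_kg_ku^k$ thus satisfy $g_0=1$ and

$$k(2n+1-2k)\,g_k=(m-k+1)^2g_{k-1}.$$

Hence $g_k$ is $k!\binom mk^2$ divided by an odd integer. It follows that $\tilde G_n\in\mathbb Z_2[u]$, where $\mathbb Z_2$ denotes the $2$-adic integers.

*Step 1: dependence on the degree.* Let $\omega:=\theta G_n/G_n=\sum_{k\ge0}\omega_ku^k$, so that $\omega_0=m$. Inserting $\theta^2G_n/G_n=\theta\omega+\omega^2$ into (3.1), we find for $k\ge1$

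$$(4m+2\varepsilon+1-2k)\,\omega_k=(k-1)\omega_{k-1}-\sum_{i=0}^{k-1}\omega_i\omega_{k-1-i}-2\sum_{i=1}^{k-1}\omega_i\omega_{k-i}.$$

Let $\mathcal R$ be the ring of rational functions of $m$ with numerator in $\mathbb Z[m]$ and denominator in $1+2\mathbb Z[m]$. For fixed $\varepsilon$, the recursion shows that each $\omega_k$ is given by an element of $\mathcal R$.

The functions $R_{k,n}:=(u+2)^k\,\theta^kP_n/P_n$ satisfy $R_{0,n}=1$ and

$$R_{k+1,n}=(u+2)(\theta R_{k,n}+\omega R_{k,n})+(ku+\varepsilon)R_{k,n}.$$

So they too are power series in $u$ whose coefficients, for fixed $\varepsilon$, are given by elements of $\mathcal R$.

All divided differences of an element of $\mathcal R$ at distinct integers $m_1,\ldots,m_\ell$ lie in $\mathbb Z_2$. Indeed, the geometric series inverts its denominator in the ring $\mathbb Z_2[m]/\prod_i(m-m_i)$. On these nodes the function therefore agrees with a polynomial over $\mathbb Z_2$.

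Suppose that $E$ contains $d_0$ even and $d_1$ odd numbers, and let $d=d_0+d_1$. Let $V_0$ and $V_1$ be the Vandermonde determinants of the numbers $\lfloor e/2\rfloor$ in the two parity classes. Replacing the columns within each class by their divided differences, we obtain

$$\det(R_{k,e})_{0\le k<d,\ e\in E}\in V_0V_1\,\mathbb Z_2[[u]]. \tag{3.2}$$

*Step 2: comparison with the Wronskian.* The polynomial $W_E$ has degree $\sum_{e\in E}e-\binom d2$ and is even or odd accordingly. Its leading coefficient is $V\prod_e\gamma_e$, where $V$ is the Vandermonde determinant of $E$.

The span of the $P_e$ has a basis whose orders of vanishing at $0$ are at least $0,2,\ldots,2d_0-2$ and $1,3,\ldots,2d_1-1$. Hence $W_E$ vanishes at $0$ to order at least

$$\delta:=d_0(d_0-1)+d_1^2-\binom d2=\frac{(d_1-d_0)(d_1-d_0+1)}2.$$

With $\nu:=\binom{d_0}2+\binom{d_1}2$ and $N:=\sum_e\lfloor e/2\rfloor-\nu$, it follows that

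$$W_E(t)=V\Big(\prod_e\gamma_e\Big)t^\delta Q(s),$$

where $Q\in\mathbb Q[s]$ is monic of degree $N$. Put $\tilde Q(u):=s^{-N}Q(s)$.

The operator $(u+2)^k\theta^k$ equals $t^k(d/dt)^k$ plus terms of lower order. Moreover, $\binom d2+\delta-d_1=2\nu$ and $t^2=s(u+2)/2$. Consequently,

$$\det(R_{k,e})=\frac{t^{\binom d2}W_E(t)}{\prod_eP_e(t)}=\frac{V\,t^{2\nu}Q(s)}{\prod_eG_e(s)}=\frac V{2^\nu}\cdot\frac{(u+2)^\nu\,\tilde Q(u)}{\prod_e\tilde G_e(u)}.$$

The number $V/2^\nu$ is an odd multiple of $V_0V_1$. Therefore (3.2) and $\tilde G_e\in\mathbb Z_2[u]$ imply $(u+2)^\nu\tilde Q\in\mathbb Z_2[u]$. Division by the monic polynomial $(u+2)^\nu$ gives $\tilde Q\in\mathbb Z_2[u]$.

Thus $x^N\tilde Q(1/x)=2^{-N}Q(2x)$ is monic, and its coefficients are rational numbers with odd denominators. It has the root $(\xi^2-1)/2$, and the assertion follows. $\square$

**Corollary 3.** *Let $\xi\ne0$, and suppose that no odd multiple of $(1-\xi^2)/2$ is an algebraic integer. Then $K_d(\xi)=d$ and $S_M(\xi)=2M$ for all $d,M\ge1$. This applies to every nonzero reduced fraction $a/b$ with $ab$ even, and to every $\cos(\pi\alpha)\notin\{0,\pm1\}$ with $\alpha\in\mathbb Q$.*

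**Proof.** The first assertion follows from Theorem 2 and (2.4). For $\xi=a/b$ with $ab$ even, the number $(1-\xi^2)/2=(b^2-a^2)/(2b^2)$ has an odd numerator and an even denominator.

For $\xi=\cos(\pi\alpha)$ and $\zeta=e^{2\pi i\alpha}\ne1$, we have $(1-\xi^2)/2=-(\zeta-1)^2/(8\zeta)$. Every $2$-adic valuation with $v(2)=1$ satisfies $v(\zeta-1)\le1$, so this number has negative valuation. $\square$

The next result shows that the parity condition cannot be dropped.

**Theorem 4.** *Let $\xi=a/b$ with odd coprime integers $a,b$ and $|\xi|<1/\sqrt2$. Then $S_M(\xi)>2M$ for all $M=\ell(b^2-a^2)/4$ with $\ell=1,5,9,\ldots$.*

**Proof.** Put $n:=(\ell b^2+1)/2$ and $d_0:=(n-\ell a^2)/2$. Then $n\ge5$ is odd and $d_0$ is a positive integer. Let

$$E':=\{0,2,\ldots,2d_0-2\}\cup\{1,3,\ldots,n-4\},\qquad E:=E'\cup\{n\}.$$

We have $|E|=d_0+(n-1)/2=2M$. The span of the $P_e$, $e\in E$, has a basis consisting of the monomials $t^e$, $e\in E'$, and the polynomial

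$$t^n-\frac{n(n-1)}{2(2n-1)}\,t^{n-2}.$$

The Wronskian of monomials is a power of $t$ times the Vandermonde determinant of the exponents. Hence $W_E$ vanishes where

$$t^2=\frac{n(n-1)}{2(2n-1)}\prod_{e\in E'}\frac{n-2-e}{n-e}=\frac{n(n-1)}{2(2n-1)}\cdot\frac{n-2d_0}n\cdot\frac2{n-1}=\frac{a^2}{b^2}.$$

By (2.4), $S_M(\xi)>2M$. $\square$

For a fixed number of terms such failures are rare. The argument is modelled on the $p$-adic root counts for sparse polynomials in (Lenstra, 1999).

**Theorem 5.** *For every $d\ge1$, only finitely many rational $\xi$ satisfy $K_d(\xi)>d$.*

**Proof.** Let $\xi=1+2y$ be such a point, so that $y\neq0,-1$. There is a nontrivial expansion $f=\sum_{e\in E}c_eP_e$, with $|E|=d$ and rational coefficients, which has a zero of multiplicity at least $d$ at $\xi$. By (2.3),

$$f(1+2x)=\sum_{k\ge0}\frac{\eta_kx^k}{k!^2},\qquad\eta_k:=\sum_{e\in E}c_e\prod_{i<k}(\lambda_e-\lambda_i).$$

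Reducing $\prod_{i<k}(z-\lambda_i)$ modulo the annihilating polynomial $\prod_{e\in E}(z-\lambda_e)$ shows that every $\eta_k$ is an integer combination of $\eta_0,\ldots,\eta_{d-1}$. For a prime $p$, the smallest of the valuations $v_p(\eta_k)$ is therefore attained at some index $i<d$.

Assume that $v_p(y)\ge2d/(p-1)$. For $k\ge d$ we have $d(k-i)\ge k$ and $v_p(k!)<k/(p-1)$. Hence

$$v_p\Big(\frac{\eta_ky^k}{k!^2}\Big)-v_p\Big(\frac{\eta_iy^i}{i!^2}\Big)\ge(k-i)v_p(y)-2v_p(k!)>0.$$

By the Newton polygon, $f(1+2x)$ then has fewer than $d$ zeros with $v_p(x)\ge v_p(y)$, counted with multiplicity. This is a contradiction.

Thus $v_p(y)<2d/(p-1)$ for every prime $p$, which bounds the numerator of $y$ in terms of $d$. The same argument at $-\xi$ bounds the numerator of $y+1$. Their difference is the denominator of $y$. $\square$

## 4. Representation by $2M+\mathcal O(\log M)$ values

By Lemma 1, an upper bound for $K_d(\xi)$ follows once we know that a differential condition of order $r$ at $\xi$ cannot be satisfied by many more than $r$ Legendre polynomials. To prove this, we regard the degree as a $p$-adic variable.

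This is Skolem's method. It is applied to Legendre polynomials in (Kadets & Mangoubi, 2026), at points where $(\xi-1)/2$ is $2$-adically large. Here $(\xi-1)/2$ will be $p$-adically small, and the main task is to obtain the correct dependence on $r$.

Until the end of the proof of Theorem 8, we work in $\mathbb C_p$, with $v(p)=1$ and $|x|=p^{-v(x)}$. We fix $\xi=1+2y\in\mathbb C_p$ and an integer $\kappa\ge0$ such that

$$y\ne0,\qquad v(y)>\frac2{p^\kappa(p-1)}. \tag{4.1}$$

In particular, $\xi\neq\pm1$. Let $\Omega$ be the union of the finitely many closed discs of radius $p^{-\kappa}$ with integer centres. A function is called analytic on $\Omega$ if it is given by a convergent power series on each of these discs.

We use the standard facts on zeros and Gauss norms of such series from (Robert, 2000), Chapter 6. In particular, a nonzero series has only finitely many zeros in its disc.

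**Lemma 6.** *The function*

$$U(z):=\sum_{k\ge0}\binom zk\binom{z+k}ky^k$$

*is analytic on $\Omega$, and $U-1$ has Gauss norm less than $1$ on each disc. Moreover, $U(n)=P_n(\xi)$ for $n\in\mathbb N_0$, and*

$$U(-1-z)=U(z),\qquad(z+1)U(z+1)=(2z+1)\xi U(z)-zU(z-1). \tag{4.2}$$

**Proof.** Among $k$ consecutive integers, at least $\lfloor k/p^i\rfloor$ lie in any given residue class modulo $p^i$. Since $v(k!)=\sum_{i\ge1}\lfloor k/p^i\rfloor$, each of the two binomial coefficients has Gauss valuation at least

$$-\sum_{i>\kappa}\lfloor k/p^i\rfloor\ge-\frac{k}{p^\kappa(p-1)}$$

on each disc. This is the estimate of (Amice, 1964). Together with (4.1), it gives the convergence and the bound for $U-1$.

The values $U(n)$ and the symmetry can be read off from (2.3). The recursion holds at all positive integers by (2.1), and hence on $\Omega$. $\square$

Let $A,B\in\mathbb C_p[z]$ have degree at most $r$ and not both be zero. We want to count the zeros of

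$$F(z):=A(z)U(z)+B(z)U(z-1). \tag{4.3}$$

Put $h:=p^{\kappa+2}$, and for any function $\varphi$ write $\varphi^+(z):=\varphi(z+h)$ and $\Delta\varphi:=\varphi^+-\varphi$. The shift by $h$ maps each disc of $\Omega$ onto itself. Further, let

$$q(z):=\prod_{i=1}^h(z+i),\qquad\sigma(z):=\sum_{i=1}^h\frac1{(z+i)\,U(z+i)\,U(z+i-1)}.$$

We shall compare the zeros of $F$ with those of a polynomial. It is a difference analogue of the determinant in Shidlovskii's lemma, see (Shidlovskii, 1989).

**Lemma 7.** *The function $F$ does not vanish identically on $\Omega$. There is a polynomial $D$ of degree at most $2r+h$ with the following properties. If $F$ vanishes identically on some disc of $\Omega$, then $D=0$. On every other disc,*

$$X:=\frac D{z\,q\,F\,F^+}=\Delta\psi-\sigma,\qquad\text{where}\quad\psi:=\frac B{z\,U\,F}. \tag{4.4}$$

**Proof.** Consider the generating function

$$\Phi(x)=\sum_{n\geq0}P_n(\xi)x^n=(1-2\xi x+x^2)^{-1/2},$$

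and let $\vartheta:=x\,d/dx$. The quadratic has distinct nonzero roots $x_1,x_2$, so $\Phi$ is not rational. The quotient $\vartheta^k\Phi/\Phi$ is rational, with poles of exact order $k$ at $x_1$ and $x_2$.

Assume that $F(n)=0$ for all $n\ge1$. Then $\big(A(\vartheta)+xB(\vartheta+1)\big)\Phi$ is constant. Being a rational function times $\Phi$, it must be zero. Let $A_*$ and $B_*$ be the coefficients in $A$ and $B$ of the highest power of $z$ that occurs in either of them. The terms of highest pole order give $A_*+B_*x_i=0$ for $i=1,2$. Hence $A_*=B_*=0$, a contradiction.

To construct $D$, abbreviate $U_i:=U(z+i)$. Let $\alpha_i$ and $\beta_i$ be the rational functions of $z$ that solve

$$(z+i+1)Y_{i+1}=(2z+2i+1)\xi Y_i-(z+i)Y_{i-1} \tag{4.5}$$

with $(\alpha_{-1},\alpha_0)=(0,1)$ and $(\beta_{-1},\beta_0)=(1,0)$. Then $U_i=\alpha_iU_0+\beta_iU_{-1}$. By induction, multiplication by $(z+1)\cdots(z+i)$ turns $\alpha_i$ and $\beta_i$ into polynomials of degree at most $i$, for $i\geq0$.

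We obtain $F^+=\tilde AU_0+\tilde BU_{-1}$, where

$$\tilde A:=A^+\alpha_h+B^+\alpha_{h-1},\qquad\tilde B:=A^+\beta_h+B^+\beta_{h-1}.$$

Thus $D:=q(A\tilde B-B\tilde A)$ is a polynomial of degree at most $2r+h$, and

$$DU=q\,(F\tilde B-BF^+). \tag{4.6}$$

Since $U$ has no zeros, this proves the first property of $D$.

Both $U_i$ and $\beta_i$ solve (4.5), so that

$$(z+i)(\beta_iU_{i-1}-\beta_{i-1}U_i)=-zU\qquad\text{for all } i\ge0.$$

Dividing by $(z+i)U_iU_{i-1}$ and summing over $i=1,\ldots,h$ gives $\beta_h/U_h=-zU\sigma$. The case $i=h$ also gives $\tilde BU_h-\beta_hF^+=zUB^+/(z+h)$. Hence, on a disc where $F\not\equiv0$,

$$\frac{\tilde B}{F^+}=zU(\psi^+-\sigma),\qquad\frac BF=zU\psi.$$

Substitution into (4.6) yields (4.4). $\square$

The point of (4.4) is that $\sigma$ has a nonzero residue on suitable circles, while a difference has none. This bounds $X$ from below, independently of $A$ and $B$.

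**Theorem 8.** *Assume (4.1). There is a constant $C$, depending only on $p$ and $\kappa$, such that every function (4.3) with $(A,B)\ne(0,0)$ and $\deg A,\deg B\le r$ has at most $2r+C\log(r+2)$ zeros in $\mathbb Z_p$.*

**Proof.** The notation $\ll$ refers to constants that depend only on $p$ and $\kappa$. Fix $z_0\in\{0,\ldots,p^{\kappa+1}-1\}$, and put $T:=z-z_0$ and $\rho_\tau:=p^{\tau-\kappa-1}$ for $0\le\tau\le1$.

The Gauss norms

$$\Big\|\sum_ja_jT^j\Big\|_\tau:=\max_j|a_j|\rho_\tau^j$$

are multiplicative and extend to quotients of analytic functions. They are invariant under the shift by $h$. For a function without poles in $|T|\le\rho_\tau$, they are nondecreasing on $[0,\tau]$. For every integer $i$, we have $\|U(z+i)\|_\tau=1$ and $\rho_0\le\|z+i\|_\tau\le1$. In particular, $\|\sigma\|_\tau\ll1$.

*Step 1: the difference operator.* Let $\tau\in(0,1)$ be irrational. Every nonzero quotient $\varphi$ of analytic functions then has a Laurent expansion in $T$ that converges for $\|\cdot\|_\tau$ and has a unique largest term. The index $j$ of this term is the number of zeros minus the number of poles of $\varphi$ in $|T|\le\rho_\tau$. Taylor's formula reads

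$$\Delta\varphi=h\varphi'+\sum_{k\ge2}\frac{h^k}k\,\frac{(\varphi')^{(k-1)}}{(k-1)!}.$$

It shows that $\Delta\varphi$ contains no term $T^{-1}$. It also shows that $\Delta$ respects the splitting of a Laurent series into negative and nonnegative powers.

The $k$-th summand has norm at most $\|h\varphi'\|_\tau\,(|h|/\rho_\tau)^{k-1}/|k|$. Since $|h|/\rho_\tau<1/p$ and $1/|k|\le p^{k-1}$, we get $\|\Delta\varphi\|_\tau=\|h\varphi'\|_\tau$. If $j<0$, the inequalities $|j|\ge1/(-j)$ and $\rho_\tau\le1$ therefore yield

$$\|\varphi\|_\tau\ll(-j)\,\|\Delta\varphi\|_\tau. \tag{4.7}$$

*Step 2: the residue.* Suppose that $F\not\equiv0$ on the disc of $\Omega$ containing $z_0$. Recall that $U(0)=U(-1)=1$. Hence the coefficient of $T^{-1}$ in the $i$-th summand of $\sigma$ is $1$ if $i\equiv-z_0\pmod{p^{\kappa+1}}$, and $0$ otherwise. There are exactly $p$ such indices $i$.

By (4.4) and Step 1, the coefficient of $T^{-1}$ in $X$ is $-p$. Thus

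$$\|X\|_\tau\ge1/p\qquad\text{for irrational }\tau\in(0,1). \tag{4.8}$$

By Lemma 7, this argument applies to at least one $z_0$, so $D\ne0$. The same lemma now shows that $F$ vanishes identically on no disc. Hence (4.4) and (4.8) hold for every $z_0$.

*Step 3: comparison of $F$ and $D$.* Let $n(\tau)$ be the number of zeros of $F$ in $|T|\le\rho_\tau$, and let $N(z_0)$ be the number of zeros of $D$ in $|T|<\rho_1$, both with multiplicity. For $0\le\tau<1$, the Newton polygon gives

$$g(\tau):=\log_p\frac{\|F\|_\tau}{\|F\|_0}=\int_0^\tau n(x)\,dx,\qquad\log_p\frac{\|D\|_\tau}{\|D\|_0}\le N(z_0)\,\tau.$$

The definition of $X$ therefore implies

$$\|X\|_\tau\le p^{\,N(z_0)\tau-2g(\tau)}\,\|X\|_0. \tag{4.9}$$

For an estimate in the other direction, let $\tau$ again be irrational. Write $\psi=\varphi+\chi$, where $\varphi$ is the sum of the principal parts of $\psi$ at its poles in $|T|\le\rho_\tau$. The Laurent series of $\varphi$ contains only negative powers, and that of $\chi$ only nonnegative powers. Since $\Delta\psi=X+\sigma$, Step 1 and (4.8) give

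$$\|\Delta\varphi\|_\tau\ll\|X\|_\tau,\qquad\|\Delta\chi\|_0\le\|\Delta\chi\|_\tau\ll\|X\|_\tau.$$

The function $\varphi$ has at most $n(\tau)+1$ poles. If it is nonzero, the index of its largest term thus satisfies $1\le-j\le n(\tau)+1$. By (4.7),

$$\|\varphi\|_\tau\ll(n(\tau)+1)\,\|X\|_\tau.$$

Moreover, $zF\varphi$ has no poles in $|T|\le\rho_\tau$. Hence $\|zF\varphi\|_0\le\|zF\varphi\|_\tau$, and

$$\|\Delta\varphi\|_0\le\|\varphi\|_0\ll p^{g(\tau)}\|\varphi\|_\tau.$$

Finally, $\|\sigma\|_0\ll\|X\|_\tau$ by (4.8). Inserting these bounds into $X=\Delta\varphi+\Delta\chi-\sigma$, we arrive at

$$\|X\|_0\ll(n(\tau)+1)\,p^{g(\tau)}\,\|X\|_\tau.$$

Together with (4.9), this proves

$$g(\tau)\le N(z_0)\,\tau+\log_p(n(\tau)+1)+c \tag{4.10}$$

for all irrational $\tau\in(0,1)$, with a constant $c=c(p,\kappa)\ge0$.

*Step 4: removal of $n(\tau)$.* We argue as in Borel's growth lemma. The function $Z(\tau):=g(\tau)-N(z_0)-c$ is continuous, piecewise linear and nondecreasing. By (4.10), it satisfies $Z'+1\ge p^Z$ almost everywhere.

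Assume that $Z(3/4)\ge4$. On $(3/4,1)$ we then have $Z'\ge2^{Z-1}$, and so $(2^{-Z})'\le-\frac12\ln2$, almost everywhere. The positive function $2^{-Z}$ would start from a value of at most $1/16$ and decrease by at least $\frac18\ln2>1/16$. This is impossible, and hence $g(3/4)\le N(z_0)+c+4$.

Choose an irrational $\tau\in(1/3,1/2)$. As $n$ is nondecreasing, $n(\tau)\le4g(3/4)$ and $n(0)\le g(\tau)/\tau$. Now (4.10) gives

$$n(0)\le N(z_0)+3\log_p\big(4N(z_0)+4c+17\big)+3c. \tag{4.11}$$

The $p^{\kappa+1}$ closed discs $|z-z_0|\le\rho_0$ cover $\mathbb Z_p$. The open discs $|z-z_0|<\rho_1$ are pairwise disjoint, so that $\sum_{z_0}N(z_0)\le\deg D\le2r+h$. Summation of (4.11) over $z_0$ completes the proof. $\square$

The main term $2r$ is optimal, since the $2r+2$ coefficients of $A$ and $B$ allow us to prescribe $2r+1$ zeros. We now return to complex $\xi$. The symmetry in (4.2) lets every active index count twice.

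**Theorem 9.** *Let $\xi\ne\pm1$ be algebraic, and suppose that $4/(1-\xi^2)$ is not an algebraic integer. Then there is a constant $C_\xi$ such that*

$$K_d(\xi)\le d+C_\xi\log(d+2),\qquad S_M(\xi)\le2M+C_\xi\log(2M+2)$$

*for all $d,M\ge1$. For the fractions $\xi=a/b$ with $ab$ odd, these bounds hold with one absolute constant.*

**Proof.** With $y=(\xi-1)/2$, we have $4/(1-\xi^2)=-1/(y(y+1))$. By assumption, there are a prime $p$ and an embedding $\mathbb Q(\xi)\to\mathbb C_p$ with $|y(y+1)|<1$. Hence $|y|<1$ or $|y+1|<1$. Replacing $\xi$ by $-\xi$ changes $y$ into $-1-y$, so we may assume that $|y|<1$. Choose $\kappa$ as in (4.1).

Let $|E|=d$, and let $r\le d$ be the index from Lemma 1. The rows $\mathbf w_0,\ldots,\mathbf w_r$ have entries in $\mathbb Q(\xi)$ and are therefore dependent over this field. This gives polynomials $A_0,B_0$ over $\mathbb Q(\xi)$, not both zero, with $2\deg A_0\le r$, $2\deg B_0+1\le r$ and

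$$A_0(\lambda_e)P_e(\xi)+B_0(\lambda_e)P_e'(\xi)=0,\qquad e\in E.$$

By (2.2), the function

$$\hat U(z):=\frac{z\big(\xi U(z)-U(z-1)\big)}{\xi^2-1}$$

satisfies $\hat U(n)=P_n'(\xi)$ for $n\in\mathbb N_0$. From (4.2) we obtain

$$\hat U(-1-z)=\frac{(z+1)\big(U(z+1)-\xi U(z)\big)}{\xi^2-1}=\hat U(z).$$

Consider

$$F(z):=A_0(z(z+1))\,U(z)+B_0(z(z+1))\,\hat U(z).$$

This function has the form (4.3), with polynomials of degree at most $r$ that are not both zero. It vanishes at the $2d$ distinct integers $e$ and $-1-e$, $e\in E$. Theorem 8 yields $2d\le2r+C\log(r+2)$, and Lemma 1 gives

$$K(E,\xi)=2d-r\le d+\tfrac C2\log(d+2).$$

The bound for $S_M(\xi)$ follows from (2.4).

If $\xi=a/b\ne\pm1$ with $ab$ odd, then $y(y+1)=(a^2-b^2)/(4b^2)$ has $2$-adic valuation at least $1$. After a possible change of sign of $\xi$, we have $v_2(y)\geq1$. We can thus take $p=2$ and $\kappa=2$ for all these points. The points $\pm1$ were treated in Section 2. $\square$

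## 5. Reconstruction scheme at an interior point

The bounds for $K_d(\xi)$ also shorten the annihilating filter method. Let $\xi\ne\pm1$, and let $f$ be given by (1.1) with all $c_j\ne0$. Consider the annihilating polynomial

$$\Lambda(z):=\prod_{j=1}^M(z-\lambda_{e_j})=z^M+\sum_{\ell=0}^{M-1}\Lambda_\ell z^\ell.$$

The values (2.5) satisfy

$$\mu_{k+2\ell}(f)=\sum_{j=1}^M\mu_k(P_{e_j})\,c_j\,\lambda_{e_j}^\ell. \tag{5.1}$$

So $\Lambda$ annihilates both the values with even index and those with odd index. The method of (Peter & Plonka, 2013) uses the first of these sequences. We use them together, as is done in the decoding of interleaved Reed–Solomon codes (Bleichenbacher et al., 2003). There, the required rank condition holds with high probability. Here, Corollary 3 and Theorem 9 guarantee it for every $f$.

**Algorithm for reconstruction from derivative values at $\xi$**

**Input:** the number $M$ of active terms, an integer $K\ge K_M(\xi)$, and $f^{(k)}(\xi)$ for $k=0,\ldots,2M+K-1$.

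1. Compute $\mu_k(f)$, $k=0,\ldots,2M+K-1$, by applying
$$(Lg)^{(i)}(\xi)=(\xi^2-1)g^{(i+2)}(\xi)+2(i+1)\xi\,g^{(i+1)}(\xi)+i(i+1)g^{(i)}(\xi)$$
successively to $g=f,Lf,L^2f,\ldots$.

2. Solve the linear system
$$\sum_{\ell=0}^{M-1}\mu_{k+2\ell}(f)\,\Lambda_\ell=-\mu_{k+2M}(f),\qquad k=0,\ldots,K-1. \tag{5.2}$$

3. Find the zeros $z_1<\ldots<z_M$ of $\Lambda$, and put $e_j:=\sqrt{z_j+1/4}-1/2$.

4. Solve $\sum_{j=1}^Mc_jP_{e_j}^{(k)}(\xi)=f^{(k)}(\xi)$, $k=0,\ldots,K-1$, for the coefficients.

**Output:** the pairs $(e_j,c_j)$, $j=1,\ldots,M$.

It remains to check that the two systems have unique solutions.

**Theorem 10.** *For $\xi\ne\pm1$ and $K\ge K_M(\xi)$, the algorithm recovers every Legendre expansion with exactly $M$ active terms. At the points of Corollary 3, it needs $3M$ values. At the points of Theorem 9, it needs at most $3M+C_\xi\log(M+2)$ values.*

**Proof.** By (5.1), the coefficients of $\Lambda$ solve (5.2), and the matrix of this system is

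$$\big(\mu_k(P_{e_j})\big)_{0\le k<K,\ 1\le j\le M}\cdot\operatorname{diag}(c_1,\ldots,c_M)\cdot\big(\lambda_{e_j}^\ell\big)_{1\le j\le M,\ 0\le\ell<M}.$$

The first factor has rank $M$ because $K\ge K_M(\xi)$, and the other two factors are invertible. The matrix in step 4 has rank $M$ by the definition of $K_M(\xi)$. The numbers of values follow from Corollary 3 and Theorem 9 with $d=M$. $\square$

## 6. Examples

We illustrate the results in exact arithmetic. Let $M=2$ and $\xi=1/2$, so that $K=2$ is admissible. The table contains six input values and the result of step 1.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $f^{(k)}(1/2)$ | 22 | −558 | −1656 | 16800 | 120960 | 241920 |
| $\mu_k(f)$ | 22 | −558 | 684 | −17028 | 20664 | −512568 |

System (5.2) gives $\Lambda(z)=z^2-36z+180=(z-6)(z-30)$, and we find $f=8P_2+256P_5$. By Corollary 3, no other expansion with at most two terms has the same first four derivative values.

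At $\xi=1/3$, four values do not suffice. Theorem 4 with $\ell=1$ leads to the two expansions

$$27P_5+105P_2\qquad\text{and}\qquad 90P_1-56P_0.$$

For both of them, the derivatives of orders $0,1,2,3$ at $1/3$ are $-26,\ 90,\ 0,\ 0$.

We close with the questions that these results leave open.

**Remark 11.** Theorem 4 shows that $S_M(\xi)-2M$ can be positive for infinitely many $M$. We do not know whether it is unbounded at any nonzero rational point.

**Remark 12.** Corollary 3 and Theorem 9 leave out exactly those $\xi\notin\{0,\pm1\}$ for which both $4/(1-\xi^2)$ and an odd multiple of $(1-\xi^2)/2$ are algebraic integers. These points are irrational, and they include the nonzero roots of the Legendre polynomials. We do not know whether $S_M(\xi)=2M+o(M)$ holds there as well.

**Remark 13.** At the points treated here, about $2M$ values determine the expansion, while the algorithm uses about $3M$. We have not closed this gap by an efficient method for arbitrary complex coefficients. The $p$-adic proofs also give no bounds on real condition numbers, and we make no claim about noisy data.

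## References

Y. Amice, Interpolation $p$-adique, Bull. Soc. Math. France **92** (1964), 117–180.

M. Ben-Or and P. Tiwari, A deterministic algorithm for sparse multivariate polynomial interpolation, in Proc. 20th ACM Symp. Theory Comput., 1988, pp. 301–309.

D. Bleichenbacher, A. Kiayias, and M. Yung, Decoding of interleaved Reed Solomon codes over noisy data, in Proc. ICALP 2003, Lecture Notes in Comput. Sci. 2719, Springer, 2003, pp. 97–108.

Z. Deng, A proof of the common root conjecture for Legendre polynomials, preprint 2026, arXiv:2609.22330.

B. Kadets and D. Mangoubi, Root sharing and 2-adic interpolation for Legendre polynomials, preprint 2026, arXiv:2611.09312.

S. Karlin, Total Positivity, Vol. I, Stanford University Press, 1968.

H.W. Lenstra, Jr., On the factorization of lacunary polynomials, in Number Theory in Progress, Vol. 1, de Gruyter, Berlin, 1999, pp. 277–291.

K.-H. Nguyen-Dang, Arithmetic of Jacobi polynomials, preprint 2026, arXiv:2611.35364.

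T. Peter and G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, Inverse Problems **29** (2013), 025001.

T. Peter, G. Plonka, and D. Roşca, Representation of sparse Legendre expansions, J. Symb. Comput. **50** (2013), 159–169.

H. Rauhut and R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, J. Approx. Theory **164** (2012), 517–533.

A.M. Robert, A Course in $p$-adic Analysis, Springer, New York, 2000.

A.B. Shidlovskii, Transcendental Numbers, de Gruyter, Berlin, 1989.

G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.

J.H. Wahab, New cases of irreducibility for Legendre polynomials, Duke Math. J. **19** (1952), 165–176.

T. Werther, Sparse interpolation from multiple derivatives, Technical Report TR-93-036, International Computer Science Institute, Berkeley, 1993.
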